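# The Complexity of Optimal Diffusion Matrices for Hypothesis Testing and Change-Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based detectors improve on score-based ones by weighting the scores with a matrix-valued function $m(X)$, which is trained as a neural network. We show that a good $m(X)$ can exist and yet be too complex to represent or to find. We construct strongly log-concave alternatives to the standard Gaussian on $\mathbb R^d$ for which some $m(X)$ attains 99% of the optimal error exponent and detection rate, but attaining any inverse-polynomial fraction of either requires $\Omega(2^d)$ bits to describe $m(X)$. For Gauss–Bernoulli restricted Boltzmann machines, we prove that it is PSPACE-hard to decide whether the best $m(X)$ attains 99% of the optimum or at most a fraction $2^{-d}$ of it. Unless the polynomial hierarchy collapses, the same gap separates the best $m(X)$ from every network of polynomial size. In all of these examples, the sign of one linear function of the data suffices for nearly optimal likelihood-based detection.

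## 1 Introduction

Hypothesis testing and change-point detection both ask whether data follow a null distribution $P_\infty$ or an alternative $P_1$. With known densities, the log-likelihood ratio (LLR) test and the cumulative sum (CUSUM) rule are optimal (Neyman and Pearson, 1933; Lorden, 1971). Score-based detectors avoid normalizing constants by replacing the LLR with a difference of Hyvärinen scores, at some cost in power (Wu et al., 2022; 2023).

To recover this power, Moushegian, Banerjee and Tarokh (2026) multiply the scores by a *diffusion matrix function* $m(X):\mathbb R^d\to\mathbb R^{d\times w}$. They derive an objective over $m$ for each detection task and optimize it with a neural network. For Gaussian mean shifts they find an exactly optimal $m$. In simulations with Gauss–Bernoulli restricted Boltzmann machines (GB-RBMs), their trained network nearly matches the LLR.

It is natural to seek a general guarantee behind these results. Whenever *some* diffusion matrix competes with the LLR, one would hope that a network of moderate size does too. We prove that this fails, even if the network is only asked for a vanishing fraction of the optimal performance.

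The reason is geometric. A diffusion matrix defines a flow on $\mathbb R^d$ along which the LLR cannot decrease, and the detection statistic records the sources and sinks of this flow. A useful flow must run from where $P_\infty$ is more likely to where $P_1$ is more likely. We arrange for every such route to pass through a maze. A likelihood-based detector can ignore the maze, which has small probability. A diffusion matrix has to solve it.

**Related Work.** The diffusion divergence is due to Barp et al. (2019), and Altamirano et al. (2023) used it for Bayesian change detection. The closest negative result to ours is Theorem 5.3 of Moushegian et al. (2026). It gives two scalar Gaussians for which no diffusion statistic equals the LLR, without establishing a loss of performance. For $m=I_d$, Wu et al. (2023) quantify the loss on Gaussian shifts, and Diao et al. (2024) analyze error exponents. We know of no earlier lower bound on the size of a good $m$ or on the cost of optimizing it. Adibi et al. (2024; 2026) seek likelihood-like performance by estimating normalizing constants and by integrating scores over noise levels, respectively. Their statistics lie outside the class studied here.

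Known failures of score-based methods include blindness to separated modes (Wenliang and Kanagawa, 2020) and inefficiency under poor isoperimetry (Koehler et al., 2023; Qin and Risteski, 2024). Our obstruction persists when both distributions are strongly log-concave and nearly Gaussian.

Several of our tools are borrowed. We reduce from the connectivity problem of Gopalan et al. (2009). Encoding PSPACE in the connectivity of a region goes back to Reif (1979). The exchange argument in Theorem 3.1 follows the parity idea of Jeroslow (1975), and Theorem 3.5 follows the guess-and-verify pattern of Karp and Lipton (1980). Our change-of-measure bounds are of a standard kind (Lai, 1998).

**Summary of Contributions.**

1. We prove an unconditional lower bound of $\Omega(2^d)$ bits on the description of a useful diffusion matrix. It holds for every architecture and every training method (Section 3.1).
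2. We prove that both objectives of Moushegian et al. (2026) are PSPACE-hard to approximate. The factor is exponential for GB-RBMs, and an arbitrary polynomial for nearly Gaussian pairs (Section 3.2).
3. For these explicit models, we separate the best diffusion matrix from all networks of polynomial size and any depth, assuming $\mathrm{PSPACE}\ne\Sigma_3^p$ (Section 3.3).

**Organization of Paper.** Section 2 recalls the detectors and their objectives. Section 3 states the lower bounds, and Section 4 presents the construction that they share. Appendix A realizes the construction in each model class. Appendix B contains the proofs.

We write $\mathbb E_\infty,\mathbb E_1$ for expectations under $P_\infty,P_1$, and we set $\ell=\log(p_1/p_\infty)$ and $g=\sqrt{p_1p_\infty}$. All densities are smooth and positive. Vector norms are Euclidean, matrix norms are operator norms, and $\mathbf 1$ is the all-ones vector.

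## 2 Diffusion-Based Detection

### 2.1 Algorithms and Performance

The diffusion divergence, the diffusion-Hyvärinen score and the detection statistic are

$$\mathbb D_m(P\|Q)=\tfrac12\mathbb E_P\|m^T\nabla\log(p/q)\|^2,$$

$$\mathcal S_m(X,P)=\tfrac12\|m^T\nabla\log p\|^2+\nabla\cdot(mm^T\nabla\log p),\qquad Z_m(X)=\mathcal S_m(X,P_\infty)-\mathcal S_m(X,P_1).$$

**Definition 2.1 (Admissibility).** A continuously differentiable $m$, of any width $w$, is *admissible* if $\|m^T\nabla\log p_\infty\|^2$, $\|m^T\nabla\log p_1\|^2$ and $Z_m$ are integrable under both distributions.

These are the first two regularity conditions of Moushegian et al. (2026), together with the existence of the means of $Z_m$.

The test rejects the null when $\sum_{i=1}^NZ_m(X_i)\ge c_N$. Let $\alpha_N,\beta_N$ be its type I and type II error probabilities, and fix $\overline\alpha\in(0,1)$. The *error exponent* $\mathcal B(m)$ is the supremum of $-\limsup_N N^{-1}\log\beta_N$ over threshold sequences with $\limsup_N\alpha_N\le\overline\alpha$.

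The stopping rule $\tau_m^c$ is the first time that $Y_t=\max(0,Y_{t-1}+Z_m(X_t))$, with $Y_0=0$, reaches $c$. Its average run length is $\mathrm{ARL}=\mathbb E_\infty\tau_m^c$. Lorden's worst-case delay $\mathcal L_{\mathrm{WADD}}$ is at least $\mathbb E_1\tau_m^c$, the delay when the change occurs at time one. The *detection rate* is

$$\mathcal R(m)=\limsup_{c\to\infty}\frac{\log\mathrm{ARL}(\tau_m^c)}{\mathcal L_{\mathrm{WADD}}(\tau_m^c)}.$$

We set $\mathcal R(m)=\mathcal B(m)=0$ if $Z_m\equiv0$. The LLR-based algorithms attain the optimal rate $\mathbb D_{\mathrm{KL}}(P_1\|P_\infty)$ and the optimal exponent $\mathbb D_{\mathrm{KL}}(P_\infty\|P_1)$.

### 2.2 Objective Functions

The objectives for change-point detection and hypothesis testing are, respectively,

$$\sup_m\ \mathbb D_m(P_1\|P_\infty)\quad\text{subject to}\quad\mathbb E_\infty e^{Z_m}\le1,\tag{1}$$

$$\sup_m\ \mathbb D_m(P_\infty\|P_1)\quad\text{subject to}\quad\mathbb E_1e^{-Z_m}\le1.\tag{2}$$

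At a feasible $m$, the objective is a lower bound on $\mathcal R(m)$ or $\mathcal B(m)$ (Moushegian et al., 2026, Theorems 4.11–4.13). That paper writes the constraints as equalities. Our results hold for either version, since the good matrices we construct have compact support and can be scaled up to meet either equality.

**Definition 2.2 (Nearly Optimal and Weak Matrices).** An admissible $m$ is *nearly optimal* if it is feasible for both (1) and (2) and

$$\mathbb D_m(P_1\|P_\infty)\ge0.99\,\mathbb D_{\mathrm{KL}}(P_1\|P_\infty),\qquad\mathbb D_m(P_\infty\|P_1)\ge0.99\,\mathbb D_{\mathrm{KL}}(P_\infty\|P_1).$$

It is *$\varepsilon$-weak* if

$$\mathcal R(m)\le\varepsilon\,\mathbb D_{\mathrm{KL}}(P_1\|P_\infty),\qquad\mathcal B(m)\le\varepsilon\,\mathbb D_{\mathrm{KL}}(P_\infty\|P_1),$$

and the same respective bounds hold for its objective in (1) or (2) whenever it is feasible there.

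At equal average run length, an $\varepsilon$-weak matrix asymptotically has at least $1/\varepsilon$ times the delay of CUSUM.

### 2.3 Networks

**Definition 2.3 (Network Size).** We call $m$ a *network of size $s$* if $\mathbb D_m(P_\infty\|P_1)\ge2^{-s}$ and $m$ is computed by a feed-forward network with at most $s$ units, including the outputs. Each unit applies the identity, sigmoid, tanh or softplus to an affine function of the input and of earlier units. The weights and biases are real numbers in $[-2^s,2^s]$.

The depth is unrestricted. The condition on $\mathbb D_m$ excludes only networks whose objective vanishes to $s$ bits of precision.

## 3 Complexity of the Diffusion-Matrix Function

Fix an integer $q\ge1$. Below, $\mathrm{poly}(d)$ denotes a sufficiently large fixed polynomial, which may depend on $q$.

### 3.1 Description Length

**Theorem 3.1 (Description Length).** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $d$. Let $P_\infty=\mathcal N(0,I_d)$. There is a family $\mathcal F$ of at least $2^{c_02^d}$ alternatives $P_1$ with these properties.*

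1. *Every member satisfies $|\ell|\le1/d$ and $\|\nabla^2\ell\|\le1/d$ everywhere, and both KL divergences are at least $1/\mathrm{poly}(d)$.*
2. *The sign of one linear function of $X$, the same for all members, retains at least 99% of both KL divergences.*
3. *Every member has a smooth, compactly supported, nearly optimal $m$.*
4. *An $m$ that is admissible for two distinct members is $d^{-q}$-weak for at least one of them.*

*Proof.* See Appendix B.3. ∎

Consider any scheme for encoding diffusion matrices as binary strings. To provide a matrix that is not $d^{-q}$-weak for each member, it needs $|\mathcal F|$ different strings, and so some string has length $\Omega(2^d)$. This order is exact for our family, whose members are specified by subsets of $\{-1,1\}^{d-1}$. Part 2 shows that the detection problems themselves need no such description.

**Corollary 3.2 (Exponential Network Size).** *There is $c_1>0$ such that, for all large $d$ and some $P_1\in\mathcal F$, every network of size at most $2^{c_1d}$ is $d^{-q}$-weak.*

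*Proof.* See Appendix B.4. ∎

### 3.2 Hardness of Optimization

We next consider models with polynomially many parameters. A GB-RBM has unnormalized density

$$\tilde p(x)=\exp\Big(-\tfrac12(x-\mu)^T\Sigma^{-1}(x-\mu)+\sum_j\mathrm{Softplus}(\phi_j+W_j^T\Sigma^{-1}x)\Big).$$

**Definition 3.3 (Model Classes).** In both classes below, a pair is specified by $\mathrm{poly}(d)$ rational parameters whose magnitudes and bit lengths are at most $\mathrm{poly}(d)$. We require that $|\ell|\le1/d$ and that both KL divergences are at least $1/\mathrm{poly}(d)$.

- *GB-RBM class.* The distributions are GB-RBMs that differ only in the hidden biases $\phi$. Here we set $\varepsilon_d=2^{-d}$.
- *Nearly Gaussian class.* The null is $\mathcal N(0,I_d)$. Up to an additive constant, $\ell$ is a softplus network with one hidden layer, and $\|\nabla^2\ell\|\le1/d$. Here we set $\varepsilon_d=d^{-q}$.

**Theorem 3.4 (Hardness of Approximation).** *In either model class, it is PSPACE-hard to distinguish pairs that have a nearly optimal $m$ from pairs for which every admissible $m$ is $\varepsilon_d$-weak. In particular, for each of (1) and (2), it is PSPACE-hard to compute a number between $\varepsilon_d\,\mathrm{OPT}/0.98$ and $\mathrm{OPT}$, where $\mathrm{OPT}$ is the value of the supremum.*

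*Proof.* See Appendix B.3. ∎

### 3.3 Network Size for Explicit Models

Hardness of optimization leaves open that a small network exists but is difficult to find. The next theorem excludes this. Its hypothesis holds unless the polynomial hierarchy collapses to its third level $\Sigma_3^p$.

**Theorem 3.5 (Superpolynomial Network Size).** *Assume $\mathrm{PSPACE}\ne\Sigma_3^p$, and let $s$ be any polynomial. Each model class contains pairs of arbitrarily large dimension that have a nearly optimal $m$, but for which every network of size $s(d)$ is $\varepsilon_d$-weak.*

*Proof.* See Appendix B.4. ∎

The network may depend on the pair in any way. Unlimited data, unlimited training time and knowledge of the normalizing constants therefore do not help.

**Remark 3.6 (Scope).** These are worst-case results under the criteria of Moushegian et al. (2026): the constrained objectives, and the performance of a fixed $m$ as the threshold or batch size grows. These criteria are sensitive to rare events, and our construction uses this. We do not exclude a matrix that violates the constraints but performs well up to a prescribed finite run length.

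## 4 Construction of the Hard Pairs

Expanding the definition of $Z_m$ gives

$$Z_m=-\frac1g\,\nabla\cdot F_m,\qquad F_m=g\,mm^T\nabla\ell,\qquad F_m\cdot\nabla\ell\ge0.\tag{3}$$

Thus $Z_m$ is negative at the sources of the flow $F_m$ and positive at its sinks.

Write $d=n+1$ and $x=(u,y)\in\mathbb R^n\times\mathbb R$. A *maze* is a set $S\subseteq\{-1,1\}^n$ containing $\pm\mathbf 1$. Two of its points are adjacent if they differ in one coordinate. The maze is *linked* if a path in $S$ joins $-\mathbf 1$ to $\mathbf 1$.

Let $k\ge1$ be an integer, and take

$$M=4+6n+6k,\qquad4^{-M}\le\delta\le M^{-4},\qquad0<\theta\le M^{-3},\qquad\lambda=\theta M.$$

We assume throughout that $n$ exceeds a sufficiently large absolute constant. Let $r(x)$ be the distance from $x$ to the two rays $\{t\mathbf 1:|t|\ge2\}\subset\mathbb R^d$. The set $\{r<1/2\}$ has two convex components, $B_-$ in $\{y<0\}$ and $B_+=-B_-$.

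**Assumption 4.1 (Walls and Null Distribution).** The smooth function $V:\mathbb R^n\to[0,k]$ and the distribution $P_\infty$ satisfy the following.

1. We have $V\le\delta/12$ on each segment joining adjacent points of $S$, and within distance $1/2$ of $\{t\mathbf 1:|t|\ge1\}$.
2. For each vertex $a\notin S$, we have $V\ge0.9$ on $\{u:a_iu_i\ge0.8\text{ for all }i\}$.
3. The density $p_\infty$ is even and vanishes at infinity, and $P_\infty(r>1/4)\le\delta$.

Define the steep increasing gate

$$G(t)=\frac{\mathrm{Softplus}(M^2t+\theta)-\mathrm{Softplus}(M^2t)}{\theta}=\int_0^1\mathrm{Sigmoid}(M^2t+\theta v)\,dv.$$

The alternative is given by

$$H(u)=3\sum_{i=1}^n\big[G(u_i+0.9)-G(u_i-0.9)\big]+6V(u),$$

$$\psi(u,y)=4G(y)-H(u),\qquad p_1\propto p_\infty e^{\theta\psi}.\tag{4}$$

The function $\psi$ is close to $0$ on $B_-$ and close to $4$ on $B_+$. Along an edge of the maze, $H$ is at most about $3$, so a flow can keep $\psi$ positive by increasing $y$. On entering a wall, or on changing two coordinates at once, $H$ exceeds $5$ and $\psi$ falls below $-1$ for every $y$.

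We compare the strength of a flow with its sources and sinks outside $B_\pm$. Set

$$\omega(x)=2\lambda\big(\delta+\min\{1,(4r(x)-1)^+\}\big),$$

$$\mathcal I(m)=\mathbb E_\infty\|m^T\nabla\ell\|^2,\qquad\mathcal J(m)=\mathbb E_\infty\big[\omega\,|Z_m|\big].$$

**Theorem 4.2 (Maze Dichotomy).** *Under Assumption 4.1, the following hold.*

- *(a) We have $|\ell|\le\lambda$. Both KL divergences equal $2\theta^2(1+O(1/M))$, and so do both KL divergences between the laws of $\mathrm{sign}(y)$.*
- *(b) If $S$ is linked, there is a smooth, compactly supported, nearly optimal $m$ with one column.*
- *(c) If $S$ is not linked, then $\mathcal I(m)\le2\mathcal J(m)$ for every admissible $m$.*
- *(d) Whether or not $S$ is linked, every admissible $m$ with $\mathcal I(m)\le5\mathcal J(m)$ is $M^3\delta$-weak.*

*Proof.* See Appendix B.2. ∎

By (c) and (d), a matrix that is not weak certifies that the maze is linked. The certificate consists of two integrals of local quantities, which leads to Theorem 3.1. The integrands are nonnegative, and the gap between $2$ and $5$ allows the certificate to be checked by approximate counting. This leads to Theorem 3.5.

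## 5 Conclusion

The existence of a nearly optimal diffusion matrix does not imply that a useful one can be stored or computed. This is so for GB-RBMs, under a standard complexity assumption, and it is so unconditionally for nearly Gaussian pairs. Any general efficiency guarantee for learned diffusion matrices therefore needs assumptions beyond the log-concavity and Hessian bounds considered here. Our construction points to the geometry of the level sets of the likelihood ratio as the property to control.

## References

- A. Adibi, S. Kulkarni, H. V. Poor, T. Banerjee and V. Tarokh. Asymptotically optimal change detection for unnormalized pre- and post-change distributions. arXiv:2410.14615, 2024.
- A. Adibi, M. Maleki, S. Kulkarni and H. V. Poor. Quickest change detection with diffusion-integrated scores. arXiv:2610.12200, 2026.
- M. Altamirano, F.-X. Briol and J. Knoblauch. Robust and scalable Bayesian online changepoint detection. *ICML*, 2023.
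- A. Barp, F.-X. Briol, A. B. Duncan, M. Girolami and L. Mackey. Minimum Stein discrepancy estimators. *NeurIPS*, 2019.
- E. Diao, T. Banerjee and V. Tarokh. Large deviation analysis of score-based hypothesis testing. arXiv:2401.15519, 2024.
- A. A. Evdokimov. Maximal length of circuit in a unitary $n$-dimensional cube. *Mathematical Notes* 6, 1969.
- P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38, 2009.
- R. G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.* 11, 1975.
- R. M. Karp and R. J. Lipton. Some connections between nonuniform and uniform complexity classes. *STOC*, 1980.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44, 1998.
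- J. M. Lee. *Introduction to Smooth Manifolds*, 2nd ed. Springer, 2013.
- G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.* 42, 1971.
- S. Moushegian, T. Banerjee and V. Tarokh. Diffusion-based hypothesis testing and change-point detection. *TMLR*, 2026. arXiv:2506.16089.
- J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A* 231, 1933.
- Y. Qin and A. Risteski. Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*, 2024.
- J. H. Reif. Complexity of the mover's problem and generalizations. *FOCS*, 1979.
- L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Comput.* 14, 1985.
- L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- S. Wu, E. Diao, K. Elkhalil, J. Ding and V. Tarokh. Score-based hypothesis testing for unnormalized models. *IEEE Access* 10, 2022.
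- S. Wu, E. Diao, T. Banerjee, J. Ding and V. Tarokh. Quickest change detection for unnormalized statistical models. arXiv:2302.00250, 2023.

# Appendix

## A Details of the Model Classes

The gate satisfies $0<G<1$, $G'>0$ and $|G''|\le M^4$. Moreover,

$$|G(t)-\mathbb 1\{t>0\}|\le\epsilon_0:=e^{1-M^2/10}\le\frac{\delta}{100M}\qquad\text{for }|t|\ge0.1.\tag{5}$$

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

### A.1 Walls

**Local walls.** For an arbitrary maze, take $k=1$ and

$$V(u)=\sum_{a\in\{-1,1\}^n\setminus S}\ \prod_{i=1}^n\chi(a_iu_i).$$

The term indexed by $a$ is supported inside the open orthant of $a$. This gives $0\le V\le1$, parts 1 and 2 of Assumption 4.1, and $\|\nabla^2V\|=O(n)$.

**Clause walls.** Suppose that $S$ is the solution set of a CNF formula with $k$ clauses, where $+1$ means true. Suppose that each clause has at most four literals, on distinct variables. Since $\pm\mathbf 1\in S$, each clause $C$ has both negated and unnegated variables. Let $L_C(u)$ be the mean of $u_i$ over the negated variables minus the mean over the unnegated ones. Take

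$$V(u)=\sum_CG(L_C(u)-1.5).$$

At a vertex satisfying $C$ we have $L_C\le2-2/3$, and by linearity this bound holds along the edges of $S$. Within distance $1/2$ of the diagonal we have $L_C\le1$. If $a$ violates $C$ and $a_iu_i\ge0.8$ for all $i$, then $L_C(u)\ge1.6$. Parts 1 and 2 of Assumption 4.1 now follow from (5). We also have $\|\nabla L_C\|^2\le2$.

For either kind of wall, $\|\nabla^2\psi\|\le2M^5$.

### A.2 Gaussian Null Distribution

Take $\delta=M^{-q-3}$ and $\theta=\delta^2M^{-9}$, with $d$ large enough that $\delta\ge4^{-M}$. Let $P_\infty$ be the law of

$$x=A\xi,\qquad A=\frac1MI_d+\frac2\delta\mathbf 1\mathbf 1^T,\qquad\xi\sim\mathcal N(0,I_d).$$

If $|\mathbf 1^T\xi|\ge\delta$ and $\|\xi\|\le M/4$, then $r(x)\le1/4$. Since $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$,

$$P_\infty(r>1/4)\le\frac{2\delta}{\sqrt{2\pi d}}+2^{d/2}e^{-M^2/64}\le\delta.$$

We present the pair in the coordinates $\xi$. There the null is standard Gaussian, and $\|A\|\le M/\delta$ gives

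$$\|\nabla_\xi^2\ell\|\le2\theta M^5\|A\|^2\le2M^{-2}\le1/d.$$

A matrix $\tilde m(\xi)$ corresponds to $m(x)=A\tilde m(A^{-1}x)$. The two have the same statistic and the same divergences, so Theorem 4.2 applies in the new coordinates. Here $M^3\delta\le d^{-q}$, and $y$ is a linear function of $\xi$. With clause walls, $\theta\psi$ is a softplus network with one hidden layer.

### A.3 Gauss–Bernoulli Restricted Boltzmann Machines

Use clause walls, and take $\delta=4^{-M}$, $\theta=M^{-3}$ and $T=M^8$. By repeating gates, write $\psi=\sum_{j=1}^M\epsilon_jG(a_j(x))$, where $\epsilon_j=\pm1$ and each $a_j$ is affine with $\|\nabla a_j\|\le\sqrt2$. Put

$$\Lambda_\infty=\sum_j\mathrm{Softplus}\big(M^2a_j+\theta\mathbb 1\{\epsilon_j=-1\}\big),\qquad\Lambda_1=\sum_j\mathrm{Softplus}\big(M^2a_j+\theta\mathbb 1\{\epsilon_j=1\}\big).$$

Then $\Lambda_1-\Lambda_\infty=\theta\psi$. For $i\in\{\infty,1\}$, let

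$$\tilde p_i(x)=e^{-T\|x+2\mathbf 1\|^2/2}\,\big(1+e^{4T\mathbf 1^Tx}\big)\,e^{\Lambda_\infty(-x)+\Lambda_i(x)}.$$

These are GB-RBMs with $2M+1$ hidden units. They differ only in their hidden biases, and they satisfy (4).

The first two factors multiply to $e^{-T\|x+2\mathbf 1\|^2/2}+e^{-T\|x-2\mathbf 1\|^2/2}$. The function $\Lambda_\infty(-x)+\Lambda_\infty(x)$ is even and $L$-Lipschitz with $L=3M^3$. Hence $p_\infty$ is even, and for $\xi\sim\mathcal N(0,I_d/T)$,

$$P_\infty(r>1/4)\le\frac{\mathbb E\big[e^{L\|\xi\|};\|\xi\|>1/4\big]}{\mathbb Ee^{-L\|\xi\|}}\le\frac{2^{d/2}e^{-T/128}}{e^{-L\sqrt{d/T}}}\le\delta.$$

For the numerator we used $L\|\xi\|\le T\|\xi\|^2/4-T/128$ on $\{\|\xi\|>1/4\}$, which holds because $T\ge32L$. For the denominator we used Jensen's inequality. Thus Assumption 4.1 holds, and $M^3\delta\le2^{-d}$.

## B Proofs of Theorems and Lemmas

### B.1 Preliminary Lemmas

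In Sections B.1 and B.2 we work under Assumption 4.1. The range of $\psi$ lies in $[4-M,4]$. Since both densities integrate to one, $\ell$ vanishes somewhere. Hence $|\ell|\le\lambda$.

**Lemma B.1 (Integration by Parts).** *Let $m$ be admissible. Let $h$ be smooth and bounded, with $\nabla h=a\nabla\ell$ for a bounded function $a$. Then*

$$\int ghZ_m\,dx=\int ga\,\|m^T\nabla\ell\|^2dx.$$

*Proof.* The function $\zeta_R=1-\chi(-R^{-1}\log g)$ has compact support and tends to $1$ pointwise as $R\to\infty$. By (3),

$$\int\zeta_R\,ghZ_m=\int\zeta_R\,ga\|m^T\nabla\ell\|^2+\int gh\,(m^T\nabla\zeta_R)\cdot(m^T\nabla\ell).$$

The last term is at most $O(1/R)\int g\,\|m^T\nabla\log g\|\,\|m^T\nabla\ell\|$ in absolute value. This integral is finite by admissibility and the Cauchy–Schwarz inequality. Dominated convergence completes the proof. ∎

Taking $h=1$ and $h=e^{\pm\ell/2}$ gives

$$\int gZ_m=0,\qquad\mathbb E_1Z_m=\mathbb D_m(P_1\|P_\infty),\qquad\mathbb E_\infty Z_m=-\mathbb D_m(P_\infty\|P_1).\tag{6}$$

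In particular, $\Delta(m):=\mathbb E_1Z_m-\mathbb E_\infty Z_m$ satisfies

$$e^{-\lambda}\mathcal I(m)\le\Delta(m)\le e^{\lambda}\mathcal I(m).\tag{7}$$

Let $\sigma(x)=\mathrm{sign}(y)$, and let $U_\pm\subset\mathbb R^n$ be the projections of $B_\pm$. These sets are open and convex.

**Lemma B.2 (Geometry of the Maze).**

1. *We have $H\le\delta$ on $U_\pm$, and $|\psi-2-2\sigma|\le\delta$ on $B_\pm$.*
2. *If $S$ is linked, then $U_-$ and $U_+$ lie in one component of $\{H<13/4\}$.*
3. *If $S$ is not linked, then they lie in different components of $\{H<5\}$.*

*Proof.* Each bracket in the definition of $H$ lies in $(0,1)$. By (5), it is at most $\epsilon_0$ if $|u_i|\ge1$, and at least $1-2\epsilon_0$ if $|u_i|\le0.8$.

On $B_\pm$ all coordinates exceed $3/2$ in absolute value. So $H\le3n\epsilon_0+\delta/2$ and $|4G(y)-2-2\sigma|\le4\epsilon_0$ there. This proves part 1.

For part 2, travel from $-2\mathbf 1$ to $-\mathbf 1$ along the diagonal, then to $\mathbf 1$ along edges of $S$, and then to $2\mathbf 1$. At each point at most one coordinate lies in $(-1,1)$, so $H\le3+\delta$.

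For part 3, suppose that $U_\pm$ lie in one component of the open set $\{H<5\}$. Join $-2\mathbf 1$ to $2\mathbf 1$ by a polygonal path $u(t)$ in that set. Each set $E_i=\{t:|u_i(t)|<0.8\}$ is a finite union of open intervals. These sets are pairwise disjoint, since $6(1-2\epsilon_0)>5$.

Outside their union, the sign vector of $u(t)$ is locally constant. It also belongs to $S$, since otherwise $H\ge5.4$. Across an interval of $E_i$, only the $i$th sign can change. The sign vectors therefore form a walk in $S$ from $-\mathbf 1$ to $\mathbf 1$, so $S$ is linked. ∎

### B.2 Proof of Theorem 4.2

We write $\|\cdot\|_2$ for the norm of $L^2(P_\infty)$. All implied constants are absolute. We use repeatedly that $\lambda^2\le\theta/M$.

**Part (a).** Lemma B.2 and Assumption 4.1 give $\|\psi-2-2\sigma\|_2\le\delta+M\sqrt\delta\le2/M$. By symmetry, $\mathbb E_\infty\sigma=0$. Also,

$$0\le-\mathbb E_\infty\ell=\mathbb E_\infty[e^\ell-1-\ell]\le\lambda^2.$$

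Since $\ell=\theta(\psi-\mathbb E_\infty\psi)+\mathbb E_\infty\ell$, we obtain

$$\|\ell-2\theta\sigma\|_2\le3\theta/M.\tag{8}$$

The two KL divergences are $\mathbb E_\infty[e^\ell-1-\ell]$ and $\mathbb E_1[e^{-\ell}-1+\ell]$. Each equals $\frac12\|\ell\|_2^2(1+O(\lambda))=2\theta^2(1+O(1/M))$.

Next, $\mathbb E_1\sigma=\mathbb E_\infty[(e^\ell-1)\sigma]=2\theta(1+O(1/M))$. Between laws on $\{-1,1\}$ with means $0$ and $t$, both KL divergences are $t^2/2+O(t^4)$ for small $t$. This proves (a).

**Part (b).** We choose a target statistic, realize it by a flow, and convert the flow into a matrix.

*Construction of the target.* Choose $\zeta\in C_c^\infty(B_+)$ with $0\le\zeta\le1$ and $\mathbb E_\infty\zeta\ge1/2-\delta$. Put $t=0.995$ and

$$f_+(x)=2t\theta\kappa\,\zeta(x),\qquad f_-(x)=2t\theta\,\zeta(-x),\qquad f=f_+-f_-,$$

where $\kappa$ is chosen so that $\int gf=0$. Since $p_\infty$ is even, $e^{-\lambda}\le\kappa\le e^\lambda$. Thus $\sup|f|=O(\theta)$ and $\|f-2t\theta\sigma\|_2=O(\theta/M)$.

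*Construction of the flow.* Define

$$\Phi_\pm(u,y)=\int_{-\infty}^y(gf_\pm)(u,y')\,dy',\qquad\rho_\pm(u)=\Phi_\pm(u,\infty).$$

Let $\Omega$ be the component of $\{H<13/4\}$ containing $U_\pm$. The function $\rho_--\rho_+$ lies in $C_c^\infty(\Omega)$ and has integral zero. On a connected open set, every such function is the divergence of a smooth compactly supported vector field (Lee, 2013, Theorem 17.30). So there is $j\in C_c^\infty(\Omega;\mathbb R^n)$ with $\nabla_u\cdot j=\rho_--\rho_+$.

With $\Psi=\chi(\psi)$, set

$$\nu=(\Phi_--\rho_-\Psi)+(\rho_+\Psi-\Phi_+),\qquad F=\big(j\,\partial_y\Psi,\ \ \nu-j\cdot\nabla_u\Psi\big).$$

We check three properties of $F$.

First, $F$ has compact support. It vanishes for $u$ outside a compact subset of $\Omega$. For $u\in\Omega$, we have $\Psi=0$ when $4G(y)<1/4$ and $\Psi=1$ when $4G(y)>15/4$. So $\nabla\Psi$ and $\nu$ vanish there for large $|y|$.

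Second, the mixed derivatives of $\Psi$ cancel in the divergence, and

$$\nabla\cdot F=(\rho_--\rho_+)\partial_y\Psi+\partial_y\nu=-gf.$$

Third, $F\cdot\nabla\ell\ge0$. Since $\nabla\Psi=\chi'(\psi)\nabla\psi$, we have $F\cdot\nabla\psi=\nu\,\partial_y\psi$, and $\partial_y\psi>0$. It remains to see that both brackets in $\nu$ are nonnegative.

- If $\Psi(u,y)>0$, then $\psi(u,y)>1/4$. So $(u,y)$ lies above all points of $B_-$ on its vertical line, and $\Phi_-=\rho_-$. If $\Psi=0$, the first bracket is $\Phi_-\ge0$.
- If $\Psi(u,y)<1$, then $\psi(u,y)<1/2$. So $(u,y)$ lies below all points of $B_+$ on that line, and $\Phi_+=0$. If $\Psi=1$, the second bracket is $\rho_+-\Phi_+\ge0$.

*Construction of the matrix.* Let $e_d$ be the unit vector in the direction of $y$, and let $\zeta_0\in C_c^\infty(\mathbb R^d)$ equal $1$ on the support of $F$. For $\eta>0$, define

$$m=\frac{\zeta_0\,(F+\eta e_d)}{\sqrt{g\,(F+\eta e_d)\cdot\nabla\ell}}.$$

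The denominator is positive everywhere, so $m$ is smooth and compactly supported. We have $F_m=F+\eta\zeta_0^2e_d$, and hence $Z_m=f-\eta\,\partial_y(\zeta_0^2)/g$. Choose $\eta$ so small that $\sup|Z_m-f|\le\theta/M$.

*Verification of the constraints.* Since $\int gZ_m=0$,

$$\mathbb E_1Z_m=\mathbb E_\infty[(e^\ell-e^{\ell/2})Z_m],\qquad-\mathbb E_\infty Z_m=\mathbb E_\infty[(e^{\ell/2}-1)Z_m].$$

By (8), both quantities equal

$$\tfrac12\mathbb E_\infty[\ell Z_m]+O(\lambda^2\theta)=2\theta^2\big(t+O(1/M)\big).$$

Under either distribution, the second moment of $Z_m$ is $4\theta^2(t^2+O(1/M))$. As $\sup|Z_m|=O(\theta)$, Taylor expansion shows that both $\mathbb E_\infty e^{Z_m}-1$ and $\mathbb E_1e^{-Z_m}-1$ equal

$$2\theta^2\big(t^2-t+O(1/M)\big)<0.$$

By (6) and part (a), $m$ is nearly optimal.

**Part (c).** Let $O$ be the component of $\{H<5\}$ containing $U_-$, and set

$$h_0(u,y)=\mathbb 1_O(u)\,\chi(\psi(u,y)+1).$$

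On the boundary of $O$ we have $H=5$. Since $\psi+1<5-H$, the second factor vanishes for all $y$ when $u$ is near that boundary. Hence $h_0$ is smooth, and $\nabla h_0=a\nabla\ell$ with $a\ge0$ bounded. Lemma B.1 gives $\int gh_0Z_m\ge0$. By Lemma B.2, $h_0=1$ on $B_-$ and $h_0=0$ on $B_+$.

Let $D=2\sinh(\ell/2)$, so that $\Delta(m)=\int gDZ_m$. Put $D_\pm=D(\pm2\mathbf 1)$, and note that $D_-<D_+$. The function

$$h=D_+-(D_+-D_-)h_0$$

takes values in $[D_-,D_+]$ and equals $D_\pm$ on $B_\pm$. By (6), it satisfies $\int ghZ_m\le0$.

For any two points, $|D(x)-D(x')|\le2\theta|\psi(x)-\psi(x')|$. Hence $|D-h|\le2\lambda$ everywhere, and $|D-h|\le4\theta\delta\le2\lambda\delta$ on $B_\pm$. So $|D-h|\le\omega$, and

$$\Delta(m)\le\int g(D-h)Z_m\le\int g\,\omega|Z_m|\le e^{\lambda/2}\mathcal J(m).$$

By (7), $\mathcal I(m)\le e^{3\lambda/2}\mathcal J(m)\le2\mathcal J(m)$.

**Part (d).** Write $Z=Z_m$ and $W_N=\sum_{i\le N}Z(X_i)$. If $\mathcal I(m)=0$, then $Z\equiv0$ and there is nothing to prove. Otherwise $\mathbb E_\infty Z<0<\mathbb E_1Z$.

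Put $b=10\,\omega\,\mathrm{sign}(Z)$ and $b'=be^{-\ell}$. Then $|b|\le40\lambda\le1/8$ and $|b'|<1/4$. By (7) and the hypothesis,

$$\mathbb E_\infty[bZ]=\mathbb E_1[b'Z]=10\mathcal J(m)\ge\Delta(m).\tag{9}$$

Thus a small perturbation of either distribution moves the mean of $Z$ as far as the true change does. Let $\Gamma=\mathbb E_\infty b^2$, so that $\mathbb E_1b'^2\le e^\lambda\Gamma$. Assumption 4.1 gives $\mathbb E_\infty\omega^2\le16\lambda^2\delta$, and therefore

$$12\Gamma\le19200M^2\delta\theta^2\le M^3\delta\theta^2.$$

By part (a), it suffices to bound each quantity in the definition of weakness by $12\Gamma$.

*The objectives.* For $v>-1$ and real $z$, Young's inequality gives

$$(1+v)z\le e^z+(1+v)\log(1+v)-(1+v)\le e^z-1+v^2.$$

If $m$ is feasible for (1), then (9) gives $\mathbb E_1Z\le\mathbb E_\infty[(1+b)Z]\le\Gamma$. If it is feasible for (2), then $-\mathbb E_\infty Z\le\mathbb E_1[(1-b')(-Z)]\le e^\lambda\Gamma$.

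For the other two bounds we use the following consequence of data processing. If events $E_N$ satisfy $Q^{\otimes N}(E_N)\to1$, then

$$-\log P^{\otimes N}(E_N)\le\frac{N\,\mathbb D_{\mathrm{KL}}(Q\|P)+\log2}{Q^{\otimes N}(E_N)}=N\big(\mathbb D_{\mathrm{KL}}(Q\|P)+o(1)\big).\tag{10}$$

*The detection rate.* Let $Q$ have density $(1+b)p_\infty/a$, where $a=1+\mathbb E_\infty b$. By (9), $\mathbb E_QZ\ge\mathbb E_1Z/a$. Since $a\log a\ge a-1$,

$$a\,\mathbb D_{\mathrm{KL}}(Q\|P_\infty)=\mathbb E_\infty[(1+b)\log(1+b)]-a\log a\le\Gamma.$$

Fix $\eta>0$, and let $N=\lceil(1+\eta)ac/\mathbb E_1Z\rceil$. By the law of large numbers, $Q^{\otimes N}(W_N\ge c)\to1$ as $c\to\infty$. The rule has stopped by the end of any block of $N$ observations whose statistics sum to at least $c$. Considering disjoint blocks gives $\mathrm{ARL}\le N/P_\infty^{\otimes N}(W_N\ge c)$. By (10),

$$\log\mathrm{ARL}(\tau_m^c)\le\frac{(1+\eta)\,c\,\Gamma}{\mathbb E_1Z}+o(c).$$

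Under $P_1$, the process $Y_t=W_t-\min_{0\le i\le t}W_i$ satisfies $Y_t/t\to\mathbb E_1Z$ almost surely. Hence $\tau_m^c/c\to1/\mathbb E_1Z$ almost surely. Fatou's lemma gives $\mathcal L_{\mathrm{WADD}}\ge(1-o(1))c/\mathbb E_1Z$. Letting $\eta\to0$, we conclude that $\mathcal R(m)\le\Gamma$.

*The error exponent.* Let $Q'$ have density $(1-2b')p_1/a'$, where $a'=1-2\mathbb E_\infty b\in[3/4,5/4]$. By (9),

$$a'\,\mathbb E_{Q'}Z\le\mathbb E_1Z-2\Delta(m)<2\,\mathbb E_\infty Z<0.$$

Since $a'<2$, it follows that $\mathbb E_{Q'}Z<\mathbb E_\infty Z$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathbb D_{\mathrm{KL}}(Q'\|P_1)\le4\,\mathbb E_1b'^2/a'^2\le12\Gamma.$$

Any thresholds with $\limsup\alpha_N<1$ satisfy $\liminf c_N/N\ge\mathbb E_\infty Z$, by the law of large numbers. Hence $Q'^{\otimes N}(W_N<c_N)\to1$, and (10) gives $\mathcal B(m)\le12\Gamma$. ∎

### B.3 Proofs of Theorems 3.1 and 3.4

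We first convert arbitrary endpoints into antipodal ones. For $R\subseteq\{-1,1\}^p$ and $a,b\in R$, consider the set

$$\big(R\times\{(-1,-1)\}\big)\ \cup\ \{(b,1,-1)\}\ \cup\ \big(\{-1,1\}^p\times\{(1,1)\}\big).$$

The only edge leaving the first part joins $(b,-1,-1)$ to $(b,1,-1)$. So $(a,-1,-1)$ is connected to its antipode exactly when $a$ and $b$ are connected in $R$. Negate coordinates so that $(a,-1,-1)$ becomes $-\mathbf 1$, and call the resulting maze $R^\sharp$.

**Proof of Theorem 3.1.** The $p$-dimensional cube contains an induced path with $\Omega(2^p)$ vertices (Evdokimov, 1969). Take an induced path $v_0,\dots,v_{2K}$ in $\{-1,1\}^{d-4}$ with $K\ge c_02^d+1$. For each $\pi\in\{-1,1\}^K$ with $\prod_i\pi_i=1$, define

$$R_\pi=\{(v_{2i},\pm1):0\le i\le K\}\ \cup\ \{(v_{2i-1},\pi_i):1\le i\le K\}.$$

Use the endpoints $a=(v_0,-1)$ and $b=(v_{2K},-1)$. They are connected in each of these $2^{K-1}$ sets.

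Let $\mathcal F$ consist of the alternatives (4) for the mazes $R_\pi^\sharp$, with local walls and the null distribution of Appendix A.2. Here $M=6d+4$. Different mazes have different walls, so these alternatives are distinct. Parts 1–3 follow from Appendix A.2 and Theorem 4.2(a) and (b).

For part 4, it suffices by Theorem 4.2(d) to prove the following claim:

$$\text{no }m\text{ is admissible with }\mathcal I(m)>2\mathcal J(m)\text{ for two distinct members of }\mathcal F.\tag{11}$$

Distinct vectors $\pi,\pi'$ have the same parity, so they differ at two positions $i\ne j$. Move $(v_{2i-1},\pi_i)$ from $R_\pi$ to $R_{\pi'}$, and move $(v_{2j-1},\pi'_j)$ from $R_{\pi'}$ to $R_\pi$. Call the resulting sets $R'$ and $R''$. The first has no point above $v_{2i-1}$, and the second has none above $v_{2j-1}$. Since the path is induced, neither set connects $a$ to $b$. However,

$$\mathbb 1_{R'}+\mathbb 1_{R''}=\mathbb 1_{R_\pi}+\mathbb 1_{R_{\pi'}},\tag{12}$$

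and the same identity holds for the four associated mazes.

Fix an $m$ that is admissible for $\pi$ and $\pi'$. With local walls, $\nabla\ell(x)$ and $\nabla^2\ell(x)$ depend on the maze only through whether it contains the vertex $\mathrm{sign}(u)$. They do not depend on it at all if some $u_i$ is zero. The functions $p_\infty$ and $\omega$ are the same for all mazes.

By (12), at each $x$ the two new mazes therefore give the same two values of $(\nabla\ell,Z_m)$ as the two old mazes, possibly in the other order. Since $\ell$ is bounded, $m$ is admissible for the new mazes. Moreover, the sum of $\mathcal I(m)-2\mathcal J(m)$ over the new mazes equals its sum over the old ones. The former is at most zero by Theorem 4.2(c). This proves (11). ∎

**Proof of Theorem 3.4.** Given a 3-CNF formula and two satisfying assignments $a,b$, it is PSPACE-complete to decide whether they are joined by a path of satisfying assignments, with one variable changed at each step (Gopalan et al., 2009, Section 3.3).

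Let $R$ be the solution set. Before the negation of coordinates, $R^\sharp$ is described using two new variables $z_1,z_2$ by the clauses

$$C\vee z_1\ \ (\text{each original clause }C),\qquad z_1\vee\neg z_2,\qquad\neg z_1\vee z_2\vee[u_i=b_i]\ \ (\text{each }i).$$

These have at most four literals. After removing repetitions and tautologies, there are $k=O(d^4)$ clauses, so $M=O(d^4)$. Adding unconstrained variables to the original formula makes $d$ exceed any required constant.

Use clause walls with Appendix A.2 or A.3. This produces, in polynomial time, a pair in the corresponding model class, with $M^3\delta\le\varepsilon_d$. If $a$ and $b$ are connected, Theorem 4.2(b) gives a nearly optimal $m$. If not, parts (c) and (d) show that every admissible $m$ is $\varepsilon_d$-weak.

For the last assertion, let $\mathbb D_{\mathrm{KL}}$ denote the divergence matching the objective. The number described there is at least $(0.99/0.98)\varepsilon_d\mathbb D_{\mathrm{KL}}$ in the first case and at most $\varepsilon_d\mathbb D_{\mathrm{KL}}$ in the second. By Theorem 4.2(a), comparing it with $2.01\,\varepsilon_d\theta^2$ decides connectivity. ∎

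### B.4 Proofs of Corollary 3.2 and Theorem 3.5

In this section, $\mathrm{poly}$ denotes a polynomial in $s$ and $M$, which may change between occurrences. A *rounded network* has the units and weight bounds of Definition 2.3, and its weights are dyadic rationals with $\mathrm{poly}$ bits. It is described by $\mathrm{poly}$ bits in total.

**Lemma B.3 (Rounding and Evaluation).** *For the pairs of Appendix A, the following hold.*

1. *Every network of size $s$, and every rounded network, is admissible.*
2. *If some network of size $s$ is not $M^3\delta$-weak, then some rounded network satisfies $\mathcal I\ge\max\{4\mathcal J,2^{-s}\}$.*
3. *With clause walls, given the formula and a rounded network, an algorithm with a $\Sigma_2^p$ oracle computes $\hat{\mathcal I}$ and $\hat{\mathcal J}$ in time $\mathrm{poly}$ such that*

$$|\hat{\mathcal I}-\mathcal I|\le(\mathcal I+2^{-s})/100,\qquad|\hat{\mathcal J}-\mathcal J|\le(\mathcal J+2^{-s})/100.$$

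*Proof.* The activations have bounded first and second derivatives. Regard each unit as a function of the input $x$ and of all the weights. Induction over the units bounds their values and first derivatives by $2^{\mathrm{poly}}(1+\|x\|)$. A further induction bounds their second derivatives by $2^{\mathrm{poly}}(1+\|x\|)^2$.

The scores and their first two derivatives are bounded by $2^{\mathrm{poly}}(1+\|x\|)$. The weight $\omega$ is bounded and $2^{\mathrm{poly}}$-Lipschitz. Thus the integrands $\|m^T\nabla\ell\|^2$ and $\omega|Z_m|$ are at most $2^{\mathrm{poly}}(1+\|x\|)^{O(1)}$, as are their local Lipschitz constants in the input and the weights. The explicit unnormalized null density satisfies

$$\tilde p_\infty(x)\le2^{\mathrm{poly}}e^{-\|x\|^2/4},\qquad\int\tilde p_\infty\ge2^{-\mathrm{poly}}.\tag{13}$$

Polynomial growth and Gaussian tails give part 1.

For part 2, the given network has $\mathcal I\ge2^{1-s}$ by Definition 2.3, and $\mathcal I>5\mathcal J$ by Theorem 4.2(d). By the Lipschitz bounds and (13), rounding its weights to $\mathrm{poly}$ bits changes $\mathcal I$ and $\mathcal J$ by at most $2^{-s}/100$. The stated inequality follows.

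For part 3, write each of $\mathcal I,\mathcal J$ as a ratio $\int\tilde p_\infty f/\int\tilde p_\infty$ with $f\ge0$. Restrict each integral to a cube of side $\mathrm{poly}$, and replace it by a Riemann sum on a dyadic grid of mesh $2^{-\mathrm{poly}}$. Evaluate each summand, in polynomial time, as a nonnegative multiple of $2^{-\mathrm{poly}}$. The bounds above let us make the total error smaller than $2^{-p}$ for any prescribed polynomial $p$.

Up to a known power of two, each sum is a sum of polynomial-time computable nonnegative integers over strings of polynomial length. It is therefore a #P function. Every #P function can be approximated to relative error $10^{-3}$ in polynomial time with a $\Sigma_2^p$ oracle (Stockmeyer, 1985). Taking ratios and using the lower bound in (13) proves part 3. ∎

**Proof of Corollary 3.2.** Suppose that every member of $\mathcal F$ has a network of size $s$ that is not $d^{-q}$-weak. By Lemma B.3, every member has a rounded network with $\mathcal I>2\mathcal J$. By (11), these networks are distinct. Hence $2^{\mathrm{poly}(s,d)}\ge2^{c_02^d}$, which forces $s\ge2^{\Omega(d)}$. ∎

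**Proof of Theorem 3.5.** Suppose that the conclusion fails for one model class and a polynomial $s$. Then, in all large dimensions, every pair with a nearly optimal $m$ has a network of size $s=s(d)$ that is not $\varepsilon_d$-weak.

Given an instance of the connectivity problem, construct the pair used in the proof of Theorem 3.4. Guess a rounded network, compute $\hat{\mathcal I}$ and $\hat{\mathcal J}$ by Lemma B.3, and accept if

$$\hat{\mathcal I}-3\hat{\mathcal J}>2^{-s}/10.$$

If the assignments are connected, then Theorem 4.2(b), our supposition and Lemma B.3 give a guess with $\mathcal I\ge\max\{4\mathcal J,2^{-s}\}$. For this guess,

$$\hat{\mathcal I}-3\hat{\mathcal J}\ge0.99\,\mathcal I-3.03\,\mathcal J-0.04\cdot2^{-s}\ge0.19\cdot2^{-s},$$

so the procedure accepts.

If they are not connected, then every guess has $\mathcal I\le2\mathcal J$ by Theorem 4.2(c). Hence

$$\hat{\mathcal I}-3\hat{\mathcal J}\le1.01\,\mathcal I-2.97\,\mathcal J+0.04\cdot2^{-s}\le0.04\cdot2^{-s},$$

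so the procedure rejects.

A PSPACE-complete problem therefore lies in $\mathrm{NP}^{\Sigma_2^p}=\Sigma_3^p$, contrary to the hypothesis. ∎
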